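# Dual ascent with infinitely many constraints: von Neumann's alternating theorem fails for relative entropy and in $L^p$, $p\ne2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite set, cyclic I-projections onto linear families converge to the minimum relative entropy solution. We show that this fails for two families, each given by countably many bounded constraint functions. It fails even when the problem is strictly feasible, its dual is attained, and every step satisfies the Pythagorean identity. Outside a countable set of arbitrarily small mass, the iterates can follow any sequence of densities that is bounded above and away from zero and has square-summable increments. They can therefore converge in variation to a feasible point that is not optimal. A vanishing, non-summable damping toward the prior restores convergence for any finite collection of variation-closed convex sets, provided the minimum is finite. Finally, for every $1<p<\infty$ with $p\neq2$, the alternating best approximation algorithm for two closed subspaces of $L^p[0,1]$ can fail to converge in norm.

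---

Ben-Tal and Charnes [1] showed that minimizing discrimination information under finitely many linear constraints has a dual without constraints. They ended by pointing to two extensions: constraints with values in a Hilbert space, and other integrands whose derivative maps onto the real line. With infinitely many multipliers, the standard way to use an unconstrained dual is to maximize it over one block of multipliers at a time. In primal terms, one projects onto each group of constraints in turn.

For the quadratic integrand this method always converges, by the theorems of von Neumann [2] and Halperin [3]. For relative entropy, Csiszár [4] proved convergence on a finite set. Beyond finite sets, convergence is known for marginal constraints under various hypotheses (see [5, 6]). The procedures of Dykstra [7] and Bhattacharya [8] allow general convex constraints, with conditions imposed on the iterates. Eckstein and Lakhal [9] obtain linear rates for general linear constraints, under hypotheses that include closedness in $L^2$ of the sum of the constraint spaces. For power integrands the method is the alternating algorithm of approximation theory. Deutsch [10] and Pinkus [11] proved that it converges in uniformly convex, uniformly smooth spaces when the sum of the subspaces is closed.

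As far as we know, two questions have remained open. Does Csiszár's theorem hold on infinite spaces when every projection has Lagrange multipliers? Can the closed sum be dispensed with in $L^p$? We answer both in the negative. The counterexamples known in Hilbert space do not decide them, since they need a nonlinear convex set [12] or a non-cyclic order [13]. Ours use two linear sets in strict alternation. We also prove that a small modification of the entropy method converges whenever the problem has a finite value.

The sections are as follows.

1. The problem and the method.
2. Preliminaries on I-projections.
3. Linear families with a prescribed orbit.
4. The ways in which the method fails.
5. A convergent modification.
6. Power integrands.

## 1. THE PROBLEM AND THE METHOD

Let $R$ be a probability measure on a measurable space $T$. Write $I(P|R)=\int\log(dP/dR)\,dP$ if $P\ll R$, and $I(P|R)=\infty$ otherwise. A *linear family* is a set of probability measures of the form
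$$\Big\{P:\ \int F\,dP=\theta_F\ \text{ for all }F\in V\Big\},$$
where $V$ is a set of bounded measurable functions, its *constraint functions*. Given linear families $E_1,\dots,E_r$, consider

$$\text{(A)}\qquad I^*=\inf\{I(P|R):\ P\in E\},\qquad E=E_1\cap\dots\cap E_r,$$

and its dual

$$\text{(B)}\qquad \sup_x\Big\{\sum_Fx_F\theta_F-\log\int\exp\Big(\sum_Fx_FF\Big)dR\Big\}.$$

Here $F$ runs over all the constraint functions, and only finitely many $x_F$ are nonzero. Countably many constraints can be rescaled into one constraint with values in $\ell^2$, the form suggested in [1].

The *I-projection* of $P$ onto a set is the minimizer of $I(\cdot|P)$ over that set. The *cyclic method* starts from $P_0=R$. It takes for $P_n$ the I-projection of $P_{n-1}$ onto $E_i$, where $i\equiv n \pmod r$.

We call step $n$ *regular* if $dP_n=e^{g_n}dP_{n-1}$, where $g_n$ is a finite linear combination of $1$ and the constraint functions of $E_i$.

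## 2. PRELIMINARIES ON I-PROJECTIONS

We use Pinsker's inequality $\|P-Q\|^2\le2I(P|Q)$ for the variation norm, and the following result [4, Theorems 2.1 and 2.2]. Suppose $C$ is convex and variation-closed, and $I(\cdot|P)$ is finite somewhere on $C$. Then $P$ has a unique I-projection $P'$ onto $C$, and
$$I(Q|P)\ge I(Q|P')+I(P'|P)\qquad(Q\in C).\tag{1}$$
In particular, (A) has a unique solution $P^*$ when $I^*<\infty$.

**Lemma 1.** *Let $C$ be a linear family and $P'\in C$. Suppose $dP'=e^gdP$, where $g$ is a finite linear combination of $1$ and the constraint functions of $C$. Then $P'$ is the I-projection of $P$ onto $C$, equality holds in (1), and the coefficients of $g$ solve the corresponding dual.*

*Proof.* For $Q\in C$ we have $I(Q|P)=I(Q|P')+\int g\,dQ$, and $\int g\,dQ=\int g\,dP'=I(P'|P)$. This last number is also the dual objective at the coefficients of $g$, so weak duality shows that they are optimal. ∎

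Thus a regular step maximizes (B) exactly over one block of multipliers. Put $h_n=I(P_n|P_{n-1})$. If $I^*<\infty$ and all steps are regular, then
$$I^*=I(P^*|P_n)+\sum_{j=1}^nh_j,\tag{2}$$
and $\sum_{j\le n}h_j$ is the dual objective after $n$ steps.

**Lemma 2.** *Let $E_1,\dots,E_r$ be convex and variation-closed, with $I^*<\infty$. For every $\eta>0$ there is $\gamma>0$ with the following property. If each $E_i$ contains a measure $Q_i\ll R$ with $\|Q-Q_i\|<\gamma$, then $I(Q|R)\ge I^*-\eta$.*

*Proof.* Otherwise there are measures $Q^{(n)}$ with $I(Q^{(n)}|R)<I^*-\eta$ for which these distances tend to zero. Their densities are uniformly integrable, so a subsequence converges weakly in $L^1(R)$. Each $E_i\cap L^1(R)$ is closed and convex, hence weakly closed, so the limit lies in $E$. By weak lower semicontinuity its relative entropy is at most $I^*-\eta$, which is impossible. ∎

## 3. LINEAR FAMILIES WITH A PRESCRIBED ORBIT

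**Theorem 1.** *Let $(S,Q)$ be a probability space and $0<\varepsilon<1/2$. Let $q_0,q_1,\dots$ be probability densities with respect to $Q$ such that, for some $L$,*
$$L^{-1}\le q_n\le L,\qquad \sigma^2:=\sum_{n\ge1}\|q_n-q_{n-1}\|_{L^2(Q)}^2<\infty.\tag{3}$$
*One can adjoin countably many points to $S$, and choose on the enlarged space a prior $R$ and two linear families $E_1,E_2$, each with countably many constraint functions, so that the following hold.*

*(i) The solution $P^*$ of (A) equals $(1-\varepsilon)Q$ on $S$. The function $\log(dP^*/dR)$ is bounded, and (B) is attained with value $I^*$.*

*(ii) Every step of the cyclic method is regular.*

*(iii) For every $n\ge0$, the iterate $P_n$ equals $(1-\varepsilon)q_nQ$ on $S$.*

*(iv) The dual objective along the iteration never exceeds $I^*/2$, and $I^*>0$.*

*(v) The closed spans in $L^2(P^*)$ of the two sets of constraint functions have a closed sum.*

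We construct the orbit first and read the constraints off it. At time $k$, one very light atom has an extremely small density. That atom therefore carries a large weight in two of the constraints, and its mass at other times can be used to satisfy them.

*Proof.* **The unknowns.** Let $T$ be the disjoint union of $S$ and the atoms $*,0,1,2,\dots$. Put
$$m=8\big(L\sigma^2+(1+\sigma)\log L+12\big),\qquad \delta_k=2^{-k-4},\qquad p_k=\beta^{(k+1)^2}.$$
Choose $\beta>0$ so small that, with $p_{-1}=1$ and sums over $k\ge0$,
$$\sum p_k\le\frac\varepsilon3,\qquad \sum p_k\log^2(1/\delta_k)\le1,\qquad \sum\frac{p_k}{p_{k-1}}<\frac1{25}.\tag{4}$$
Define $P^*$ to be $(1-\varepsilon)Q$ on $S$, with mass $p_k$ at $k$ and mass $p_*=\varepsilon-\sum p_k$ at $*$.

Let $\mathcal K$ be the set of arrays $(m_k,z_{nk})_{n,k\ge0}$ such that
$$\frac m2\le m_k\le2m,\qquad \frac12\le z_{nk}\le\frac32,\qquad \sum_{n\ge1}(z_{nk}-z_{n-1,k})^2\le1\ \text{ for each }k.$$
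This set is nonempty, convex, and compact in the product topology. Each array determines functions $\rho_n$ on $T$, equal to $q_n$ on $S$ and given on the atoms by
$$\rho_n(k)=\begin{cases}e^{-m_k/p_k},&n=k,\\ \delta_k,&n=k+1,\\ z_{nk},&\text{otherwise,}\end{cases}\qquad\quad \rho_n(*)=1+\frac1{p_*}\sum_kp_k\big(1-\rho_n(k)\big).$$
By (4), $\rho_n(*)\in[\frac12,\frac32]$. Each $P_n=\rho_nP^*$ is a probability measure, and each $u_n=\log\rho_n$ is bounded. Put $h_n=I(P_n|P_{n-1})$.

We seek an array for which
$$\int u_k\,d(P_n-P^*)=0\qquad(n\ne k,\,k+1),\tag{5}$$
$$I(P^*|P_n)+\sum_{j=1}^nh_j=m\qquad(n\ge0).\tag{6}$$
Since $p_ku_k(k)=-m_k$, both equations hold at any fixed point of the map
$$z'_{nk}=1+\frac1{m_k}\int_{T\setminus\{k\}}u_k(\rho_n-1)\,dP^*,\qquad m'_n=m+\int_{T\setminus\{n\}}u_n\,dP^*-\sum_{j=1}^nh_j.\tag{7}$$

**The map sends $\mathcal K$ into itself.** For every atom $t$ and every $k$,
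$$|\rho_n(t)-1|\le1,\qquad \sum_{n\ge1}\big(\rho_n(t)-\rho_{n-1}(t)\big)^2\le9,\qquad \sum_{\text{atoms }t\ne k}P^*(t)\,|u_k(t)|\le2.\tag{8}$$
For the second bound at $t=k$, only three increments differ from those of $z_{\cdot k}$, and each is at most $3/2$. At $t=*$ the bound then follows from Minkowski's inequality. For the third, $|u_k|\le\log2$ on all atoms other than $k$ and $k-1$, and (4) covers $k-1$.

Hence
$$|z'_{nk}-1|\le\frac2m(2\log L+2)\le\frac12,$$
and, by Minkowski's inequality again,
$$\Big(\sum_{n\ge1}(z'_{nk}-z'_{n-1,k})^2\Big)^{1/2}\le\frac2m(\sigma\log L+6)\le1.$$

Next write $h_j=\int D(\rho_j,\rho_{j-1})\,dP^*$, where
$$0\le D(a,b)=a\log(a/b)-a+b\le(a-b)^2/b.$$
The set $S$ contributes at most $L\sigma^2$ to $\sum_jh_j$. At an atom $t$, the terms $D(\rho_j(t),\rho_{j-1}(t))$ with $\rho_{j-1}(t)\ge\frac12$ add up to at most $18$, by (8). The only other terms occur at an atom $k$, for $j=k+1$ and $j=k+2$. They satisfy
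$$D(\delta_k,e^{-m_k/p_k})\le\frac{\delta_km_k}{p_k}+1,\qquad D(z_{k+2,k},\delta_k)\le2\log(1/\delta_k).$$
Using (4) and $\sum\delta_k=1/8$, we get
$$\sum_{j\ge1}h_j\le L\sigma^2+21+\frac m4.\tag{9}$$
The integral in the formula for $m'_n$ is at most $\log L+2$ in absolute value. The choice of $m$ now gives $m/2\le m_n'\le2m$.

Each coordinate of (7) is continuous on $\mathcal K$ by dominated convergence, because its integrands are bounded uniformly on $\mathcal K$. The Schauder–Tychonoff theorem gives a fixed point, which we fix from now on.

**The linear families.** Put $R=P_0$, $g_0=u_0$, and $g_j=u_j-u_{j-1}$ for $j\ge1$. Define
$$E_1=\Big\{P:\int g_j\,dP=\int g_j\,dP^*,\ j=1,3,5,\dots\Big\},$$
$$E_2=\Big\{P:\int g_j\,dP=\int g_j\,dP^*,\ j=0,2,4,\dots\Big\}.$$
If $|n-j|\ge2$, then $\int g_j\,d(P_n-P^*)=0$ by (5). If $n=j\ge1$, then (6) gives
$$\int g_n\,dP^*=I(P^*|P_{n-1})-I(P^*|P_n)=h_n=\int g_n\,dP_n.$$
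So $P_n\in E_1$ for odd $n$, and $P_n\in E_2$ for even $n\ge2$. Since $dP_n=e^{g_n}dP_{n-1}$, Lemma 1 proves (ii) and (iii).

Also $P^*\in E_1\cap E_2$ and $dP^*=e^{-g_0}dR$, so Lemma 1 proves (i). By (6) with $n=0$, we have $I^*=m$. The right side of (9) is at most $m/2$, which proves (iv).

For (v), let $e_j=p_j^{-1/2}1_{\{j\}}$. These functions are orthonormal in $L^2(P^*)$. The restriction of $u_k$ to $T\setminus\{k\}$ has norm at most $\log L+2$, by (4). Therefore
$$\Big\|\frac{\sqrt{p_j}}{m_j}\,g_j+e_j\Big\|\le\frac{\sqrt{p_j}}{m_j}\Big(\frac{2m}{\sqrt{p_{j-1}}}+2\log L+4\Big)\le5\sqrt{p_j/p_{j-1}}.$$
The squares of these numbers sum to less than $1$. So the rescaled $g_j$ form a Riesz sequence, and (v) follows. ∎

The summability condition in (3) cannot be weakened. Indeed $D(a,b)\ge(a-b)^2/(2L)$ for $0<a,b\le L$, and $\sum h_n<\infty$ by (2). Thus, among sequences bounded above and away from zero, Theorem 1 describes exactly those that can occur.

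## 4. THE WAYS IN WHICH THE METHOD FAILS

**Corollary.** *Each of the following occurs in a problem with two linear families and with properties (ii), (iv) and (v) of Theorem 1, in which $\log(dP^*/dR)$ is bounded and (B) is attained.*

*(a) The space is countable, and $P_n$ converges in variation to a feasible measure $P_\infty\neq P^*$. The distance $\|P_\infty-P^*\|$ can be arbitrarily close to $2$.*

*(b) The space is countable, and the mass that $P_n$ gives to some point does not converge.*

*(c) No subsequence of $(P_n)$ converges in variation.*

*Proof.* (a) Let $S$ have two points, and let $Q=(\varepsilon,1-\varepsilon)$ and $q_nQ=(1-\varepsilon,\varepsilon)$ for all $n$. Put
$$\omega=\sup_{k\ge0}\ \limsup_{n,n'\to\infty}|\rho_n(k)-\rho_{n'}(k)|\le1.$$
The corresponding upper limit at $*$ is at most $\omega/2$. Now (7), (8) and dominated convergence give $\omega\le4\omega/m$, so $\omega=0$. Thus $\rho_n$ converges pointwise and boundedly, and $P_n$ converges in variation. Its limit lies in both closed sets $E_i$. Its distance from $P^*$ is at least $2(1-\varepsilon)(1-2\varepsilon)$.

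(b) Let $Q$ be uniform on two points, and let $q_n$ take the values $1\pm\frac12\sin\log(n+1)$.

(c) Let $Q$ be Lebesgue measure on $[0,1]$, and let $\chi_i$ be the Rademacher functions. For $i=1,2,\dots$, let $q_n$ move along the segment from $1+\frac12\chi_i$ to $1+\frac12\chi_{i+1}$ in $i^2$ equal steps. Then (3) holds, and $q_n\to1$ weakly, while $\|q_n-1\|_1\ge\frac14$. ∎

Dykstra's corrections [7] do not help in these examples. Before each projection onto $E_i$, they multiply the iterate by the exponential of a combination of $1$ and the constraint functions of $E_i$. This changes the objective by a constant on $E_i$, so the iterates are the same. Note also that our constraints are not marginal constraints, so the examples say nothing against iterative proportional fitting.

The very small densities in the construction are essential. The next proposition shows this by adapting an argument of Boyle and Dykstra [14].

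**Proposition.** *Suppose that $I^*<\infty$, that every step is regular, and that $L^{-1}\le dP_n/dR\le L$ on the whole space for all $n$. Then $I(P^*|P_n)\to0$.*

*Proof.* Let $a_j$ be the $L^2(R)$ distance between the densities of $P_j$ and $P_{j-1}$. Then $a_j^2\le2Lh_j$ and $\|g_j\|_{L^2(R)}\le La_j$. For $n\ge r$ put $b_n=a_{n-r+1}+\dots+a_n$. This sequence is square-summable by (2).

For each $j\le n$, one of the last $r$ iterates lies in the same family as $P_j$, and so gives $g_j$ the integral $h_j$. By (2) and the Cauchy–Schwarz inequality, there is a constant $C$ with
$$I(P_n|R)=\sum_{j\le n}\int g_j\,dP_n\le\sum_{j\le n}h_j+Lb_n\sum_{j\le n}a_j\le I^*-I(P^*|P_n)+C\sqrt n\,b_n.$$
We have $\liminf\sqrt n\,b_n=0$, and Lemma 2 gives $\liminf I(P_n|R)\ge I^*$. Hence the decreasing sequence $I(P^*|P_n)$ tends to $0$. ∎

## 5. A CONVERGENT MODIFICATION

The remedy is to shrink all the multipliers slightly before each sweep. This is Halpern's anchoring device [15]. Bauschke [16] applied it to cyclic projections in Hilbert space, and Bregman versions are known in reflexive spaces [17]. For relative entropy it needs no assumption on the iterates, and it does not need multipliers to exist.

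**Theorem 2.** *Let $E_1,\dots,E_r$ be convex, variation-closed sets of probability measures on any measurable space, with $I^*<\infty$. Let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Starting from $P_0=R$, define the probability measure*
$$dS_n=Z_n^{-1}\,(dP_n/dR)^{1-\alpha_n}\,dR,$$
*and obtain $P_{n+1}$ by I-projecting $S_n$ successively onto $E_1,\dots,E_r$. Then $I(P^*|P_n)\to0$. In particular, $P_n\to P^*$ in variation.*

*Proof.* Put $d_n=I(P^*|P_n)$, and suppose inductively that $d_n<\infty$ and $P_n\ll R$. Then
$$I(P^*|S_n)=(1-\alpha_n)d_n+\alpha_nI^*+\log Z_n.$$
Almost everywhere with respect to $S_n$,
$$(1-\alpha_n)\log\frac{dS_n}{dP_n}+\alpha_n\log\frac{dS_n}{dR}=-\log Z_n.$$
Both logarithms have $S_n$-integrable negative parts. Integrating gives $-\log Z_n\ge\alpha_nI(S_n|R)$.

By (1), all $r$ projections exist. Let $\Delta_n$ be the sum of the relative entropies of these $r$ steps. Then
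$$d_{n+1}\le(1-\alpha_n)d_n+\alpha_n\big(I^*-I(S_n|R)\big)-\Delta_n.\tag{10}$$

Fix $\eta>0$. By Pinsker's inequality and Lemma 2, there is $\gamma>0$ such that $\Delta_n<\gamma$ implies $I(S_n|R)\ge I^*-\eta$. If instead $\Delta_n\ge\gamma$, then $\alpha_nI^*\le\Delta_n$ once $n$ is large. In either case (10) gives, for large $n$,
$$d_{n+1}\le(1-\alpha_n)d_n+\alpha_n\eta.$$
Since $\sum\alpha_n=\infty$, it follows that $\limsup d_n\le\eta$. ∎

## 6. POWER INTEGRANDS

The failure in Theorem 1 comes from densities near the boundary of the positive cone. We now show that the method also fails for integrands on the whole line, where there is no boundary.

Let $1<p<\infty$ and $1/p+1/p'=1$. Let $V_1,V_2$ be closed subspaces of $L^p[0,1]$, and let $u_0\in L^p[0,1]$. Consider minimizing $\int(|\rho|^{p'}/p'-u_0\rho)$ over signed densities $\rho$ that annihilate $V_1$ and $V_2$. The dual amounts to minimizing $\|u_0+v_1+v_2\|_p$ over $v_i\in V_i$. Block optimization becomes the *alternating algorithm*
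$$u_n=\text{the element of least norm in }u_{n-1}+V_i,\qquad i\equiv n\pmod2.\tag{11}$$

**Theorem 3.** *Let $1<p<\infty$ and $p\ne2$. There are closed subspaces $V_1,V_2$ of $L^p[0,1]$ and a starting point $u_0$ for which the sequence (11) has no norm-convergent subsequence.*

Together with von Neumann's theorem, this shows that (11) converges for all data exactly when $p=2$.

The proof carries a vector through infinitely many quarter turns with almost no loss of length, as in [12, 13]. The new point is how two subspaces can do this. For $p\neq2$ the curvature of $|t|^p$ varies, so an auxiliary coordinate can switch a direction of motion off at a scheduled time.

### 6.1 The spiral

Let $\mathcal H$ be a Hilbert space with orthonormal basis $e_1,e_2,\dots$. Divide the quarter circle from $e_i$ to $e_{i+1}$ into $i^2$ equal arcs, and list all the division points in order as $v_0,v_1,\dots$. Let $\vartheta_k$ be the angle of the $k$-th arc, which joins $v_{k-1}$ to $v_k$. Let $\xi_k$ be a unit vector orthogonal to $v_k$ in the plane of that arc. Then $\sum\vartheta_k^2<\infty$.

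If the $k$-th arc lies in the $i$-th quarter circle, let $k^+$ be the index of the last arc in the $(i+1)$-st. Then $k^+/k\to1$, and $\xi_k$ is orthogonal to the planes of all arcs after $k^+$. Put $\tau_k=2^{k^2}$.

**Lemma 3.** *Given $c,C,\eta>0$, the following holds for all large $k_0$. Let $x_0=v_{k_0}$ and*
$$x_n+\sum_{k>k_0}a_k(n)\langle x_n,\xi_k\rangle\xi_k=x_{n-1}\qquad(n\ge1),\tag{12}$$
*where*
$$0\le a_k(n)\le C\,\frac{k^2}{\tau_k}\Big(\min\{1,\tau_k^2/n^2\}+\tau_k^{-\eta}\Big)\quad\text{for all }n,\tag{13}$$
$$a_k(n)\ge c\,\frac{k^2}{\tau_k}\quad\text{for }n\le\tau_k.\tag{14}$$
*Then $(x_n)$ has no norm-convergent subsequence.*

*Proof.* Take $k_0$ so large that $\prod_{k>k_0}\cos\vartheta_k\ge0.9$, and put $y_k=\big(\prod_{k_0<l\le k}\cos\vartheta_l\big)v_k$. Then $y_k\perp\xi_k$, and $y_{k-1}-y_k$ is parallel to $\xi_k$. Put $n_k=2^k\tau_k$, so that $n_{k-1}=2^{-k}\tau_k$.

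Define a comparison sequence by $w_n=y_{k_0}$ for $n\le n_{k_0}$. For $k>k_0$ and $n_{k-1}<n\le n_k$, set
$$w_n=y_k+\gamma_n(y_{k-1}-y_k),\qquad \gamma_n=\prod_{n_{k-1}<j\le n}\big(1+a_k(j)\big)^{-1}.$$
Then $0.9\le\|w_n\|\le1$. In this range of $n$, the vector $w_n+a_k(n)\langle w_n,\xi_k\rangle\xi_k$ equals $w_{n-1}$, except at $n=n_{k-1}+1$, where it equals $y_{k-1}$.

Write (12) as $(\mathrm{Id}+A_n)x_n=x_{n-1}$. The operator $A_n$ is bounded and positive, so $(\mathrm{Id}+A_n)^{-1}$ is a contraction. Therefore
$$\sup_n\|x_n-w_n\|\le\sum_{n\ge1}\|(\mathrm{Id}+A_n)w_n-w_{n-1}\|\le\sum_{k>k_0}\Big(\gamma_{n_k}+\sum_{n\le n_{k-1}}a_k(n)+\sum_{n_k<n\le n_{k^+}}a_k(n)\Big).$$
Here we used that $w_n\perp\xi_k$ for $n>n_{k^+}$.

By (14), $\gamma_{n_k}\le(1+ck^2/2)^{-1}$. By (13), the two inner sums together are at most
$$Ck^2\big(2^{1-k}+n_{k^+}\tau_k^{-1-\eta}\big)=Ck^2\big(2^{1-k}+2^{-\eta k^2+o(k^2)}\big).$$
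Both bounds are summable in $k$, so $\sup_n\|x_n-w_n\|\le0.1$ when $k_0$ is large.

For each $n$, we have $w_{n'}\perp w_n$ for all large $n'$. Then $\|x_n-x_{n'}\|\ge0.9\sqrt2-0.2>1$. ∎

### 6.2 Proof of Theorem 3

Every separable Hilbert space embeds isometrically in $L^p[0,1]$ by means of independent Gaussian variables. Hence so does every countable $\ell^p$-sum of such spaces, and it suffices to work in one of these sums. The constants in $\lesssim$ and $\asymp$ below depend only on $p$.

**The space and the subspaces.** The first summand is the Hilbert space $\mathbb R\oplus\mathcal H$. The component of the iterate in it will always have the form $(1,x)$. For each $k>k_0$ there are three more summands: two copies of $\mathbb R$, with coordinates written $t_k+s_k$ and $t_k-s_k$, and a Euclidean space $Y_k$, with component $\zeta_k$. The $p$-th power of the norm is then
$$(1+\|x\|^2)^{p/2}+\sum_k\big(|t_k+s_k|^p+|t_k-s_k|^p+\|\zeta_k\|^p\big).$$

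We shall choose numbers $M_k>0$ with $\sum M_k^{-1}<\infty$, subspaces $G_k\subset Y_k$, and subspaces $G_k'$ of the $(t_k,\zeta_k)$-space. In the following definitions, components that are not mentioned are zero.

- $V_1$ is the closed span of all the $G_k$ and of the vectors with $x=\xi_k$, $s_k=M_k$.
- $V_2$ is the closed span of all the $G'_k$ and of the vectors with $s_k=1$.

We start with $x=v_{k_0}$ and all $s_k=0$. A *round* is a $V_1$-step followed by a $V_2$-step. Let $x_n$ and $t_k(n)$ be the values after $n$ rounds.

A $V_2$-step leaves $x$ unchanged and sets every $s_k$ to zero, because $|t+s|^p+|t-s|^p$ is least at $s=0$. A $V_1$-step leaves every $t_k$ unchanged. So the pair $(t_k,\zeta_k)$ evolves independently of all other variables, by minimizing $2|t_k|^p+\|\zeta_k\|^p$ alternately along $G_k$ and $G_k'$. We call this pair the $k$-th *clock*. It will satisfy $t_k(n)>0$.

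**The motion of $x$.** The $V_1$-step of round $n$ gives $x_n=x_{n-1}+\sum_k\lambda_k\xi_k$ and $s_k=M_k\lambda_k$, for some numbers $\lambda_k$. The series converges absolutely because $\sum M_k^{-1}<\infty$. Comparing with $\lambda=0$ shows that $\|x_n\|\le\|x_{n-1}\|\le1$.

Put $J(t)=|t|^{p-1}\operatorname{sgn}t$. Stationarity in $\lambda_k$ reads
$$(1+\|x_n\|^2)^{p/2-1}\langle x_n,\xi_k\rangle+M_k\big[J(t+M_k\lambda_k)-J(t-M_k\lambda_k)\big]=0,\qquad t=t_k(n-1).$$
By homogeneity and compactness, $[J(t+s)-J(t-s)]/s\asymp(|t|+|s|)^{p-2}$. Hence $\lambda_k=-a_k(n)\langle x_n,\xi_k\rangle$, where
$$a_k(n)\asymp M_k^{-2}\big(t_k(n-1)+M_k|\lambda_k|\big)^{2-p},\qquad|\lambda_k|\le a_k(n).\tag{15}$$
(If $\lambda_k=0$, then $\langle x_n,\xi_k\rangle=0$, and we define $a_k(n)$ to equal the expression in (15).)

Thus (12) holds. It remains to build clocks that give (13) and (14) with constants independent of $k_0$. We drop the index $k$, and write $\tau=\tau_k$ and $\epsilon=2^{-k}$.

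**The clock for $p<2$.** Take $Y=G=\mathbb R$, and let $G'$ be spanned by $(t,\zeta)=(b,1)$ with $b>0$. Start from $(\epsilon,0)$. In each round $\zeta$ is first set to zero, and then $t$ is divided by $1+b(2b)^{1/(p-1)}$. Choose $b$ so that $t(n)=\epsilon e^{-n/\tau}$, and put $M^2=\epsilon^{2-p}\tau/k^2$. Then
$$M^{-2}\,t(n-1)^{2-p}=\frac{k^2}{\tau}\,e^{-(2-p)(n-1)/\tau}.$$
With (15), this gives (14). It also gives (13) when $M|\lambda|\le t(n-1)$.

When $M|\lambda|>t(n-1)$, (15) gives $a\lesssim M^{-2}(Ma)^{2-p}$. Hence
$$a\lesssim M^{-p'}=\tau^{-p'/2+o(1)}\qquad(k\to\infty).$$
Since $p'>2$, (13) holds with $\eta=(p'-2)/4$.

**The clock for $p>2$.** Fix an integer $d$ with $d(p-2)\ge2$, and put
$$\eta=\frac1{2dp},\qquad \mu=\tau^{-\eta d},\qquad \varrho=\exp(-\tau^{-1-\eta}),\qquad c_i=c_0(-1)^i\binom di\quad(1\le i\le d).$$
Here $c_0\in(0,1]$ depends only on $p$, and is so small that $2(d+1)^{p-2}\sum_{i=1}^dc_i^2\le\frac13$.

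Let $Y$ have orthonormal basis $f_0,f_1,f_1',\dots,f_d,f_d'$. Define $\varphi_i\in(0,\pi/2)$ by $\cos^2\varphi_i=\varrho^i$. Let $G$ be the span of $f_1,\dots,f_d$, and let $G'$ be the span of the $d$ vectors
$$(t,\zeta)=\big(c_i\sin\varphi_i,\ \cos\varphi_i\,f_i+\sin\varphi_i\,f_i'\big).$$
Start from $t=c_0\epsilon\mu$ and $\zeta=\epsilon(f_0+f_1'+\dots+f_d')$.

Let $\alpha_i$ be the coefficient of $f_i'$ in $\zeta$. Neither step changes $t-\sum_ic_i\alpha_i$, so
$$t=c_0\epsilon(\mu+1)+\sum_{i=1}^dc_i\alpha_i.\tag{16}$$
The coefficient of $f_0$ never changes, so $\|\zeta\|\ge\epsilon$. The quantity $2|t|^p+\|\zeta\|^p$ never increases, so $|t|\le(d+1)\epsilon$.

The step along $G$ removes the components $f_1,\dots,f_d$. The step along $G'$ adds $\nu_i$ times its $i$-th spanning vector, where stationarity gives
$$\nu_i=-\sin\varphi_i\,\big(\alpha_i(n-1)+2c_i\psi_n\big),\qquad \psi_n=\frac{J(t(n))}{\|\zeta(n)\|^{p-2}}.$$
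Consequently
$$\alpha_i(n)=\varrho^i\alpha_i(n-1)-(1-\varrho^i)\,2c_i\psi_n,\qquad|\psi_n|\le(d+1)^{p-2}|t(n)|.$$
Solving this recursion gives $|\alpha_i(n)-\epsilon\varrho^{in}|\le2|c_i|\max_{j\le n}|\psi_j|$. Substituting in (16), we obtain
$$|t(n)-\bar t(n)|\le\tfrac13\max_{j\le n}|t(j)|,\qquad \bar t(n):=c_0\epsilon\big(\mu+(1-\varrho^n)^d\big).$$
Since $\bar t$ is increasing, $\max_{j\le n}|t(j)|\le\frac32\bar t(n)$, and so $|t(n)-\bar t(n)|\le\frac12\bar t(n)$. Thus
$$t(n)\asymp\epsilon\mu\,\big(1+\min\{n/\tau,\tau^\eta\}\big)^d.$$

Put $M^2=(\epsilon\mu)^{2-p}\tau/k^2$. Since $p>2$ and $d(p-2)\ge2$, (15) gives
$$a(n)\lesssim M^{-2}\,t(n-1)^{2-p}\lesssim\frac{k^2}\tau\big(1+\min\{(n-1)/\tau,\tau^\eta\}\big)^{-2},$$
which implies (13). In particular $|\lambda|\lesssim k^2/\tau$, so
$$\frac{M|\lambda|}{\epsilon\mu}\lesssim k\,\tau^{-1/2}(\epsilon\mu)^{-p/2}=k\,2^{kp/2}\,\tau^{-1/4}\lesssim1.$$
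For $n\le\tau$ we therefore have $t(n-1)+M|\lambda|\lesssim\epsilon\mu$, and (15) gives (14).

**Conclusion.** In both cases $\sum M_k^{-1}<\infty$. The $k$-th clock starts with norm $\lesssim2^{-k}$, so the starting point lies in the space. The constants in (13) and (14) depend only on $p$, so we may choose $k_0$ by Lemma 3. Both iterates of round $n$ have $\mathcal H$-component $x_n$. Hence the sequence (11) has no norm-convergent subsequence. ∎
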